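# The Cost of Solving Lipschitz Feasibility Problems When Only the Envelope Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu and Mehrez showed that a generalized gradient method solves a system of $m$ regular Lipschitz inequalities $f_i(x)\le 0$ when the envelope $\max_i f_i$ is convex, even if the $f_i$ are not. We determine what this weaker hypothesis costs, counting the evaluations of individual functionals that a randomized method needs in high dimension. Suppose that each $f_i$ is $M$-Lipschitz and $\rho$-weakly convex, and that some point of norm at most $R$ satisfies all the inequalities with slack $\varepsilon$. If $\kappa=MR/\varepsilon\ge 36$ and $\sigma=\rho R^2/\varepsilon$, the worst-case cost is of order
$$m\cdot\min\{\kappa^2,\ \kappa^{2/3}(1+\sigma)^{1/3}\}+\kappa^2 .$$
This is exact up to absolute constants when $m\ge\kappa^7$ or $\sigma\ge\kappa^4$, and up to a power of $\log\kappa$ otherwise. In particular, when $\rho$ is unrestricted, the method of Butnariu and Mehrez, applied with the known slack, is optimal.

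**Keywords:** Lipschitz feasibility problem, convex envelope, weak convexity, generalized gradient method, oracle complexity.

## 1. Introduction

Let $I=\{1,\dots,m\}$ and let $f_i$, $(i\in I)$, be Lipschitz functionals on $\mathbb R^n$. The associated *feasibility problem* asks for a point $x$ with
$$f_i(x)\le 0,\qquad (i\in I).\tag{1}$$
The *envelope* of the system is $f:=\max_{i\in I}f_i$.

Most methods for (1) require every $f_i$ to be convex. Butnariu and Mehrez [6], motivated by emplacement problems with transport prices of both signs, required convexity of the envelope alone. Their *synchronized maximal-function reduction* (SMFR) algorithms find, at each step, the functionals that attain the envelope, and move against an average of their generalized gradients. Each step therefore takes a full pass through the system.

In this note we ask whether these passes can be avoided. A violated convex inequality yields a half-space containing all solutions, whether or not it is the most violated one. When only the envelope is convex, the gradient of a nonmaximal functional may point the wrong way. How much does this cost, and how does the cost grow with the nonconvexity of the $f_i$?

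Theorem 1 gives a lower bound for all randomized methods, and Theorem 2 gives matching upper bounds. To describe them, let the Lipschitz constant and the search radius be 1, let $\varepsilon$ be the slack, and suppose that each $f_i+\frac\rho2\|\cdot\|^2$ is convex. For large $m$ and $n$, the optimal number of passes is of order
$$\varepsilon^{-2/3}\ \text{ if }\rho\le\varepsilon,\qquad \rho^{1/3}\varepsilon^{-1}\ \text{ if }\varepsilon\le\rho\le\varepsilon^{-3},\qquad \varepsilon^{-2}\ \text{ if }\rho\ge\varepsilon^{-3}.$$
In the last range it is attained by an SMFR algorithm.

Earlier complexity results for maxima concern convex $f_i$, as does the later study [5] of the SMFR relaxation rule. For one functional the order $\varepsilon^{-2}$ is classical [14]. Carmon, Jambulapati, Jin and Sidford [7] proved the lower bound $\Omega(m\varepsilon^{-2/3}+\varepsilon^{-2})$ for a maximum of $m$ convex functionals, and Asi et al. [2] matched it up to logarithms. For systems with a convex envelope, the best dimension-free bounds we know of are this lower bound and the $O(m\varepsilon^{-2})$ cost of SMFR. Our theorems close the gap between them. The analogous question for convex *sums* of smooth nonconvex terms has been studied ([1], [16]), but we have found no treatment of convex maxima.

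The proof of Theorem 1 follows the scheme of [7] and [15], in which a randomly rotated chain of functionals must be discovered link by link. The new element is a longer chain, hidden under concave minorants of the envelope that have small curvature. The proof of Theorem 2 combines Clarkson's constraint sampling [9] with the multilevel estimation of Moreau gradients developed in [2] from [4].

## 2. Statement of results

Fix $M,R,\varepsilon>0$ and $\rho\in[0,\infty]$. We call the system (1) *admissible* if:

- **(A1)** each $f_i$ is $M$-Lipschitz and regular in the sense of Clarke [8], and, when $\rho<\infty$, it is *$\rho$-weakly convex*, that is, $f_i+\frac\rho2\|\cdot\|^2$ is convex;
- **(A2)** the envelope $f$ is convex;
- **(A3)** $f(z)\le-\varepsilon$ for some $z$ with $\|z\|\le R$.

Weak convexity implies regularity. Every admissible system satisfies the hypotheses that [6, Theorem 1] places on the functionals.

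In an *evaluation*, a method chooses $i\in I$ and $x\in\mathbb R^n$. It receives $f_i(x)$ and an element, not of its choosing, of the generalized gradient $\partial f_i(x)$. A method knows $m,n,M,R,\varepsilon,\rho$, and its choices are arbitrary measurable functions of the previous answers and a random seed.

Let $\mathcal N$ be the least integer with the following property: for every $n$, some method solves each admissible system on $\mathbb R^n$ with probability at least $2/3$, using at most $\mathcal N$ evaluations. Put
$$\kappa:=\frac{MR}{\varepsilon},\qquad \sigma:=\frac{\rho R^2}{\varepsilon},\qquad T:=\min\{\kappa^2,\ \kappa^{2/3}(1+\sigma)^{1/3}\}.$$
The letters $c$ and $C$ denote positive absolute constants.

**THEOREM 1.** *If $\kappa\ge36$, then, for all $m\ge1$ and $\rho\in[0,\infty]$,*
$$\mathcal N\ge c\,(mT+\kappa^2).$$
*This many evaluations are needed in every dimension $n\ge C\kappa^6\log(m\kappa)$, even if an evaluation reveals the whole germ of $f_i$ at $x$.*

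For comparison, consider the SMFR algorithm for the functionals $f_i+\varepsilon$, with the smallest relaxation parameters allowed in [6]:
$$x^0=0,\qquad x^{k+1}=x^k-M^{-2}\big(f(x^k)+\varepsilon\big)\nu^k.\tag{2}$$
Here $\nu^k$ is a convex combination of generalized gradients of the functionals that are maximal at $x^k$. Regularity gives $\nu^k\in\partial f(x^k)$ ([8, Proposition 2.3.12]). Hence, as long as $f(x^k)>0$,
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-M^{-2}\big(f(x^k)+\varepsilon\big)^2\le\|x^k-z\|^2-\varepsilon^2/M^2 .$$
So (2) finds a solution with at most $m(\kappa^2+1)$ evaluations. The next result improves on this when $\sigma$ is small compared with $\kappa^4$ and $m$ is large.

**THEOREM 2.** *If $\kappa\ge36$, then, for all $m\ge1$ and $\rho\in[0,\infty]$,*

(a) $\mathcal N\le C\,(mT+\kappa^7)$;

(b) $\mathcal N\le C\,(mT+\kappa^2)(\log\kappa)^C$.

**COROLLARY.** *Let $\kappa\ge36$. If $\sigma\ge\kappa^4$, in particular if $\rho=\infty$, then (2) is optimal up to an absolute constant for every $m$. If $m\ge\kappa^7$, then $c\,mT\le\mathcal N\le C\,mT$ for every $\rho$.*

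## 3. Proof of Theorem 1

Fix positive integers $S$ and $K$, and put $N:=KS$ and $r:=3N^{3/2}$. Take orthonormal vectors $v_1,\dots,v_N\in\mathbb R^n$ and labels $\pi_1,\dots,\pi_N\in I$. Call $t\in\{1,\dots,N\}$ *marked* if $S$ divides $t$. Let $\theta_t:=S^{-1/2}$ if $t$ is marked, and $\theta_t:=1$ otherwise. Define
$$\gamma_t:=N+1-t,\qquad y_t(x):=\theta_t\langle v_t,x\rangle,\qquad h_0:=-N,\qquad h_t:=\gamma_t-y_t,$$
$$\ell_t:=4S\,h_t-(4S-1)\,h_{t-1},\qquad G(x):=-N+12S\max\{0,\|x\|-r\}.$$
The affine functionals $\ell_t$ are the links of the chain. To hide them we use
$$\psi(u):=\begin{cases}S+1,&u\le1,\\ S+1+(u-1)^2/(4S),&1\le u\le 2S+1,\\ u,&u\ge2S+1.\end{cases}$$
This function is continuously differentiable and satisfies $\psi(u)\ge\max\{u,S+1\}$. Its derivative lies in $[0,1]$ and is $1/(2S)$-Lipschitz. For marked $t$ put $b_t:=\gamma_t-\psi(y_t)$, and set
$$f_i:=\max\big\{G,\ \ b_t\ (t\text{ marked}),\ \ \ell_t\ (\pi_t=i)\big\},\qquad(i\in I).\tag{3}$$

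**LEMMA 1.** *The system (3) is admissible for $M=12S$, $R=r$, $\varepsilon=N$ and $\rho=S^{-2}$, and also for $\rho=0$ if $K=1$. Moreover, $f\ge h_N$ everywhere, and $f(x)=G(x)$ when $\|x\|\ge3r$.*

*Proof.* The functional $h_t$ is a convex combination of $\ell_t$ and $h_{t-1}$, and $h_0\le G$. By induction, $h_t\le\max\{G,\ell_1,\dots,\ell_t\}$. Since $b_t\le h_t$, it follows that
$$f=\max\{G,\ell_1,\dots,\ell_N\}\ge h_N ,$$
so $f$ is convex.

We have $\|\nabla\ell_t\|\le4\sqrt2\,S<6S$ and $\|\nabla b_t\|\le1$, so each $f_i$ is $12S$-Lipschitz. The gradient of $b_t$ is Lipschitz with constant $\theta_t^2/(2S)\le S^{-2}$. Thus every term in (3) is $S^{-2}$-weakly convex, and so is their maximum. If $K=1$, the only marked index is $N=S$. Then $b_N\le-N\le G$, so every $f_i$ is convex.

Let $z:=\sum_t(\gamma_t+N)\theta_t^{-1}v_t$. Then $\|z\|^2\le4N^2(N+KS)<r^2$ and $h_t(z)=-N$ for all $t$. Hence $\ell_t(z)=G(z)=f(z)=-N$. Finally, if $\|x\|\ge3r$, then
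$$\ell_t(x)\le-N+6S(\|x\|+r)\le G(x).\qquad\square$$

For $1\le t\le N+1$, form $f_i^{\,t}$ from (3) by deleting every $\ell_s$ with $s\ge t$ and replacing every $b_s$ with $s\ge t$ by the constant $\gamma_s-S-1$. Thus $f_i^{\,t}$ depends only on the $v_s$ and $\pi_s$ with $s<t$.

Call a point $x$ *$t$-blind* if $\|x\|>3r$, or if $|\langle v_s,x\rangle|<1/4$ for all $s\ge t$. The $t$-blind points form an open set.

**LEMMA 2.** *Let $t\le N$. At every $t$-blind point we have $f>0$, $f_{\pi_t}=f_{\pi_t}^{\,t+1}$, and $f_i=f_i^{\,t}$ for $i\ne\pi_t$.*

*Proof.* If $\|x\|>3r$, then $f(x)=G(x)>N$. The constants $\gamma_s-S-1$ are smaller than $N$, so all the functionals in question equal $G(x)$.

Otherwise $|y_s|<1/4$ for all $s\ge t$. Then $f\ge h_N>3/4$, and $b_s=\gamma_s-S-1$ for all marked $s\ge t$. The first such $s$ is at most $t+S-1$, so it satisfies $b_s\ge\gamma_t-2S$. On the other hand, for every $s>t$,
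$$\ell_s=\gamma_s-(4S-1)-4Sy_s+(4S-1)y_{s-1}<\gamma_t-4S+2S=\gamma_t-2S .$$
So the links $\ell_s$ with $s>t$ do not affect the maximum in (3). The link $\ell_t$ occurs in $f_i$ only for $i=\pi_t$. $\square$

Now let $(v_t)$ be a uniformly random orthonormal frame. Let the labels $\pi_t$ be uniform on $I$, independent of each other and of the frame.

**LEMMA 3.** *Let $n\ge CN^3\log(2mN)$. A method that receives the germs of the functionals (3) in at most $q:=\lfloor mN/16\rfloor$ evaluations returns a solution with probability at most $1/2$.*

*Proof.* By conditioning on the seed, we may assume that the method is deterministic. We may also assume that it makes exactly $q$ evaluations.

Consider a fictitious run governed by a counter $t$, initially 1. On a query $(i,x)$, first increase $t$ by one if $t\le N$ and $i=\pi_t$. Then answer with the germ of $f_i^{\,t}$ at $x$. Let $x_1,\dots,x_q$ be the query points of this run and $x_{q+1}$ its output. Let $t_j$ be the value of the counter when $x_j$ is chosen. We bound the probabilities of two bad events.

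The first is that the counter reaches $N+1$. Call $t$ *quick* if the counter reaches $t$ and then leaves it within $m/8$ queries. Given the frame and $\pi_1,\dots,\pi_{t-1}$, the indices tried while the counter equals $t$ follow a fixed list until $\pi_t$ is hit. So $t$ is quick with probability at most $1/8$. Reaching $N+1$ within $mN/16$ queries requires at least $N/2$ quick values. By Markov's inequality, this has probability at most $1/4$.

The second is that some $x_j$ with $t_j\le N$ is not $t_j$-blind. The event $\{t_j=t\}$, and the point $x_j$ on this event, are determined by the labels and $v_1,\dots,v_{t-1}$. Given these, each $v_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$.

For $v$ uniform on the unit sphere of $\mathbb R^d$ and $\|u\|\le1$, one has $\mathbb P(|\langle v,u\rangle|\ge\delta)\le2e^{-d\delta^2/2}$ ([3, Lemma 2.2]). Only points with $\|x_j\|\le3r$ can fail to be blind, so we take $\delta=1/(12r)$. The second event therefore has probability at most
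$$2(q+1)N\exp\!\Big(-\frac{n-N}{288\,r^2}\Big)\le\frac14 .$$

If neither event occurs, Lemma 2 shows that every fictitious answer is the true one. The true run then coincides with the fictitious run, and $f(x_{q+1})>0$. $\square$

We return to the given parameters and put $a:=(\kappa/36)^2\ge1$. By Lemma 1, the rescaled functionals $x\mapsto(\varepsilon/N)f_i(rx/R)$ satisfy (A2) and (A3). They have Lipschitz constant $36S\sqrt N\,\varepsilon/R$ and are $(9K^2\varepsilon/R^2)$-weakly convex. So they form an admissible system provided that $S^3K\le a$ and either $K=1$ or $9K^2\le\sigma$. These conditions hold for
$$K:=\max\big\{1,\lfloor\min(a,\sqrt\sigma/3)\rfloor\big\},\qquad S:=\lfloor(a/K)^{1/3}\rfloor .$$
With this choice,
$$\kappa^2\ge N\ge\tfrac12a^{1/3}K^{2/3}\ge cT,$$
and Lemma 3 gives $\mathcal N>mN/16\ge c\,mT$.

For the remaining term, apply Lemma 3 to a single functional, with $S=1$ and $K=\lfloor a\rfloor$. This functional is its own envelope, so it is convex. After rescaling, $m$ copies of it form a system that is admissible for every $\rho$. Hence $\mathcal N>\lfloor a\rfloor/16\ge c\kappa^2$.

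In both constructions $N\le\kappa^2$, which gives the assertion about the dimension. Theorem 1 is proved. $\square$

## 4. Proof of Theorem 2

If $\sigma\ge\kappa^4$, both bounds are attained by (2). So assume $\sigma<\kappa^4$. After rescaling we have $M=R=1$, $\varepsilon=1/\kappa$ and $\rho=\sigma\varepsilon$. Let $X$ be the closed unit ball and $P_X$ the projection onto it. Put
$$\lambda:=2(1+\sigma)\varepsilon,\qquad F(y):=\min_{x\in\mathbb R^n}\Big\{f(x)+\frac\lambda2\|x-y\|^2\Big\}.$$
Since $f$ is convex and 1-Lipschitz, its Moreau regularization $F$ is convex, $F\le f$, and $\nabla F$ is $\lambda$-Lipschitz with values in $X$.

For a given $y\in\mathbb R^n$, define
$$\phi_i(u):=\lambda f_i(y-u/\lambda)+\tfrac12\|u\|^2,\qquad\phi:=\max_{i\in I}\phi_i .$$
Because $\rho\le\lambda/2$, each $\phi_i$ is $\frac12$-strongly convex. At a point of $X$, one evaluation gives the value of $\phi_i$ and a subgradient of norm at most 2. The functional $\phi$ is 1-strongly convex, with minimizer $u^*=\nabla F(y)\in X$ and minimum $\phi^*=\lambda F(y)$.

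A *$\delta$-solver*, where $0<\delta\le1$, is a randomized procedure that, given $y$, returns $u\in X$ with
$$\mathbb E\,\phi(u)-\phi^*\le\delta^2/2,\qquad\text{and hence}\qquad\mathbb E\|u-u^*\|^2\le\delta^2.\tag{4}$$
Its *cost* is the supremum of its expected number of evaluations over all $y$ and all admissible systems. We first reduce the theorem to the construction of solvers. Put $J:=\lceil\log_2(48\kappa)\rceil$.

**LEMMA 4.** *Suppose that, for $0\le j\le J$, there is a $2^{-j}$-solver of cost at most $q_j:=Am2^{2j/3}+D4^j$. Then $\mathcal N\le C(AmT+D\kappa^2\log^3\kappa)$.*

*Proof.* Let $K:=\lceil(96\lambda/\varepsilon)^{1/2}\rceil$, which is of order $(1+\sigma)^{1/2}$. Let $j_0$ be the least nonnegative integer with $4^{j_0}\ge96K/(\lambda\varepsilon)$. From $K\le20\lambda/\varepsilon$ we get $j_0\le J$. From $\lambda\ge c\varepsilon K^2$ and $K\le C\kappa^2$ we get
$$4^{j_0}\le C\kappa^2/K.\tag{5}$$

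We estimate $\nabla F(y)$ by a variant of the estimator in [2]. For $j_0\le j\le J$, let $U_j$ be the output of the $2^{-j}$-solver. For $j>j_0$, let $\chi_j\in\{0,1\}$ have mean $p_j:=(j-j_0)^24^{j_0-j}\le 1$. Take all these variables independent, and set
$$g:=U_{j_0}+\sum_{j=j_0+1}^J\frac{\chi_j}{p_j}(U_j-U_{j-1}).$$
Given the $U_j$, the mean of $g$ is $U_J$ and its variance is at most $\sum_j\|U_j-U_{j-1}\|^2/p_j$. By (4), $\mathbb E\|U_j-U_{j-1}\|^2\le9\cdot4^{-j}$. Therefore
$$\|\mathbb Eg-\nabla F(y)\|\le2^{-J},\qquad\mathbb E\|g-\nabla F(y)\|^2\le4^{-J}+9\cdot4^{-j_0}\frac{\pi^2}6\le16\cdot4^{-j_0}.\tag{6}$$
We draw the $\chi_j$ first and compute only the $U_j$ that are needed. The expected number of evaluations is then at most
$$q_{j_0}+2\sum_{j>j_0}p_jq_j\le C\big(Am2^{2j_0/3}+D4^{j_0}J^3\big).\tag{7}$$

Next we run the accelerated stochastic gradient method (cf. [13]). Let $\Gamma_k:=k(k+1)/2$ and $y_0=z_0=0$. For $k=1,\dots,K$ put
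$$w_k:=\frac{\Gamma_{k-1}y_{k-1}+kz_{k-1}}{\Gamma_k},\qquad z_k:=P_X\Big(z_{k-1}-\frac{k\,g_k}{4\lambda}\Big),\qquad y_k:=\frac{\Gamma_{k-1}y_{k-1}+kz_k}{\Gamma_k},$$
where $g_k$ is a fresh estimate of $\nabla F(w_k)$. Let $z^*$ minimize $F$ on $X$. Write $e_k:=g_k-\nabla F(w_k)$ and $E_k:=\Gamma_k(F(y_k)-F(z^*))$.

Smoothness and convexity of $F$, together with $k^2\le2\Gamma_k$, give
$$E_k-E_{k-1}\le k\langle\nabla F(w_k),z_k-z^*\rangle+\lambda\|z_k-z_{k-1}\|^2 .$$
The projection inequality and Young's inequality give, respectively,
$$k\langle g_k,z_k-z^*\rangle\le2\lambda\big(\|z_{k-1}-z^*\|^2-\|z_k-z^*\|^2-\|z_k-z_{k-1}\|^2\big),$$
$$-k\langle e_k,z_k-z^*\rangle\le-k\langle e_k,z_{k-1}-z^*\rangle+\frac{k^2\|e_k\|^2}{4\lambda}+\lambda\|z_k-z_{k-1}\|^2 .$$
Add these three inequalities and sum over $k$. Applying (6) conditionally on the past, and using $\sum_{k\le K}k^2\le K\Gamma_K$, we obtain
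$$\mathbb EF(y_K)-F(z^*)\le\frac{4\lambda}{K^2}+2^{1-J}+\frac{4^{1-j_0}K}\lambda\le\frac{3\varepsilon}{24}.$$

Finally, run the $2^{-J}$-solver at $y=y_K$, call its output $u$, and return $x:=y_K-u/\lambda$. The variable $Z:=\phi(u)/\lambda-F(z^*)$ is nonnegative, and
$$\mathbb EZ\le\frac{3\varepsilon}{24}+\frac{4^{-J}}{2\lambda}\le\frac\varepsilon6 .$$
Since $f(x)\le\phi(u)/\lambda$ and $F(z^*)\le-\varepsilon$, we have $f(x)\le Z-\varepsilon$. So $x$ solves (1) with probability at least $5/6$.

By (5) and (7), the expected total number of evaluations, including the final $q_J$, is at most
$$C\big(Am\kappa^{2/3}K^{2/3}+D\kappa^2J^3\big)\le C\big(AmT+D\kappa^2\log^3\kappa\big).$$
Stopping the method at six times this bound lowers its success probability by at most $1/6$. $\square$

The method of [2] carries logarithmic factors in the coefficient of $m$, so part (a) needs a different solver. Ours works in rounds. Each round runs a subgradient method on maxima over random samples (cf. [10], [11]), with the weights of [12]. As in [9], it then adds all violated constraints to a working set.

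**LEMMA 5.** *Let $W\subseteq I$, let $\tau$ be a positive integer, and let $\eta:=32/\tau$. With at most $2m+\tau(|W|+1)$ evaluations, one can compute a random point $u\in X$, number $\alpha$ and set $W'\supseteq W$ such that*

(i) *$\phi_i(u)\le\alpha$ unless $i\in W'\setminus W$;*

(ii) *$\max_{i\in W'}\phi_i(v)\ge\alpha+\frac1{16}\|v-u\|^2-\eta$ for all $v\in X$;*

(iii) *$\mathbb E|W'\setminus W|\le\tau(2+\log\tau)$.*

*Proof.* Put $w_1:=0$. For $j=1,\dots,\tau$, draw $\lceil m/\tau\rceil$ indices independently and uniformly from $I$. Let $i_j$ maximize $\phi_i(w_j)$ over these indices and $W$. Let $a_j:=\phi_{i_j}(w_j)$, let $\xi_j$ be the corresponding subgradient, and put $w_{j+1}:=P_X(w_j-8\xi_j/(j+1))$.

For $v\in X$, strong convexity and $\|\xi_j\|\le2$ give
$$\begin{aligned}a_j+\tfrac18\|v-w_j\|^2-\phi_{i_j}(v)&\le\langle\xi_j,w_j-v\rangle-\tfrac18\|v-w_j\|^2\\&\le\frac{j-1}{16}\|w_j-v\|^2-\frac{j+1}{16}\|w_{j+1}-v\|^2+\frac{16}{j+1}.\end{aligned}$$
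Multiply by $\omega_j:=2j/(\tau(\tau+1))$ and sum. The squared distances on the right telescope. With $\bar w:=\sum_j\omega_jw_j$, we obtain
$$\eta+\sum_j\omega_j\phi_{i_j}(v)\ge\sum_j\omega_j\big(a_j+\tfrac18\|w_j-\bar w\|^2\big)+\tfrac18\|v-\bar w\|^2.\tag{8}$$

Choose $j$ minimizing $a_j+\frac18\|w_j-\bar w\|^2$, and set $u:=w_j$ and $\alpha:=a_j$. Evaluate all the functionals at $u$, and put
$$W':=W\cup\{i_1,\dots,i_\tau\}\cup\{i:\phi_i(u)>\alpha\}.$$
Then (i) holds by construction. Assertion (ii) follows from (8), because $\|u-\bar w\|^2+\|v-\bar w\|^2\ge\frac12\|v-u\|^2$.

For (iii), let $V_j$ be the number of indices $i$ with $\phi_i(w_j)>a_j$. If $V_j\ge k$, then the $j$th sample has missed the $k$ indices with the largest values at $w_j$, ties being broken by index. Hence $\mathbb P(V_j\ge k)\le e^{-k/\tau}$, and
$$\mathbb E\max_jV_j\le\int_0^\infty\min\{1,\tau e^{-k/\tau}\}\,dk=\tau(1+\log\tau).$$
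Adding the $\tau$ indices $i_j$ gives (iii). $\square$

**LEMMA 6.** *There is a $\delta$-solver of cost at most $C\big(m\delta^{-2/3}+\delta^{-20/3}\log(2/\delta)\big)$.*

*Proof.* Let $L$ be the least integer with $600\cdot8^{-L}\le\delta^2/2$. Put $\tau:=32\cdot16^L$, so that $\eta=16^{-L}$. Let $W_0$ consist of one index that is maximal at $u=0$. For $k=1,\dots,2^{L+2}$, apply Lemma 5 to $W_{k-1}$, obtaining $u_k$, $\alpha_k$ and $W_k$.

By (i) in round $k'$ and (ii) in round $k$,
$$\alpha_{k'}\ge\alpha_k+\tfrac1{16}\|u_{k'}-u_k\|^2-\eta,\qquad(k<k').\tag{9}$$
Assertion (ii) with $v=u^*$ gives $\alpha_k\le\phi^*+\eta$. The choice of $W_0$ gives $\alpha_k\ge\phi(0)-2\ge\phi^*-2$. So the numbers
$$\Delta_s:=\phi^*+\eta-\alpha_{2^{s+2}},\qquad(0\le s\le L),$$
are nonnegative, and $\Delta_0\le3$.

Fix $1\le s\le L$, and consider the $2^{s+1}$ indices $k$ with $2^{s+1}\le k<2^{s+2}$. By (9) and $2^s\eta\le8^{-s}$,
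$$\sum_k\|u_{k+1}-u_k\|^2\le16(\Delta_{s-1}+2\cdot8^{-s}).$$
Select the $2^s$ indices with the shortest steps $\|u_{k+1}-u_k\|$, and let $\bar u_s$ be the mean of the corresponding $u_k$. Each selected step has length at most
$$d_s:=4\cdot2^{-s/2}(\Delta_{s-1}+2\cdot8^{-s})^{1/2}.$$

An index $i$ enters the working set at most once. So, by (i), the inequality $\phi_i(u_k)\le\alpha_k$ fails for at most one $k$. If that $k$ is selected, then
$$\phi_i(u_k)\le\phi_i(u_{k+1})+2d_s\le\alpha_{k+1}+2d_s .$$
By (9), all the levels involved are at most $\alpha_{2^{s+2}}+\eta$. Convexity of $\phi_i$ now gives $\phi_i(\bar u_s)\le\alpha_{2^{s+2}}+\eta+2^{1-s}d_s$ for every $i$. Equivalently,
$$\big(\phi(\bar u_s)-\phi^*\big)+\Delta_s\le2\eta+8\cdot8^{-s/2}(\Delta_{s-1}+2\cdot8^{-s})^{1/2}.$$

Both terms on the left are nonnegative. If $\Delta_{s-1}\le600\cdot8^{1-s}$, the right side is at most $(2+8\sqrt{4802})\,8^{-s}\le600\cdot8^{-s}$. By induction, $\phi(\bar u_L)-\phi^*\le\delta^2/2$, and we return $\bar u_L$.

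There are $Q:=2^{L+2}\le C\delta^{-2/3}$ rounds, and $\tau\le CQ^4$. By (iii), $\mathbb E|W_k|\le CQ\tau\log\tau$. The cost is thus at most $C(Qm+Q^2\tau^2\log\tau)$, which is within the stated bound. $\square$

By Lemma 6, we may apply Lemma 4 with $A=C$ and $D=C\kappa^{14/3}\log\kappa$. Since $\kappa^{20/3}\log^4\kappa\le C\kappa^7$, this proves (a). It also proves (b) when $m\ge\kappa^7$.

For smaller $m$ we use [2, Theorem 4], which states the following. Consider $m$ convex $M'$-Lipschitz functionals on a closed convex set contained in a ball of radius $R'$. Let $e>0$ satisfy $\beta:=M'R'/e>2\log m$. Then a randomized method returns a point of the set which, with probability at least $1/2$, minimizes their maximum to within $e$. Its expected number of evaluations is
$$O\big((m(\beta\log m)^{2/3}+\beta^2)\log^2\beta\big).$$
We may assume $m\ge3$ by repeating functionals. The condition on $\beta$ can always be met by decreasing $e$ until $\beta\ge3\log m$.

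**LEMMA 7.** *If $m\le\kappa^7$ and $2^{-J}\le\delta\le1$, there is a $\delta$-solver of cost at most $C(m\delta^{-2/3}+\delta^{-2})(\log\kappa)^C$.*

*Proof.* Put $u_0:=0$ and $L:=\lceil\log_2(2/\delta)\rceil$. For $j=1,\dots,L$, apply the cited method to the $\phi_i$ on
$$Y_j:=\{u\in X:\|u-u_{j-1}\|\le2^{1-j}\}$$
with $e=4^{-j}/2$, which corresponds to $\beta=8\cdot2^j$. Make $\lceil\log_2(16L/\delta^2)\rceil$ independent runs, evaluate $\phi$ at their outputs, and let $u_j$ be the best output.

With probability at least $1-\delta^2/16$, every stage succeeds. In that case strong convexity shows, inductively, that $u^*\in Y_j$ and $\|u_j-u^*\|\le2^{-j}$. In particular, $\phi(u_L)-\phi^*\le\delta^2/8$. Since $\phi-\phi^*\le4$ on $X$, the point $u_L$ satisfies (4). Summing the costs of the stages gives the bound. $\square$

Lemma 4 with $A=D=C(\log\kappa)^C$ now gives (b). Theorem 2 is proved. $\square$

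## 5. Comments and examples

### 5.1. *The size of the effect*

Let $M=R=1$ and $m\ge\varepsilon^{-7}$. The Corollary gives the following orders for the optimal number of passes $\mathcal N/m$.

| Weak convexity $\rho$ | $\le\varepsilon$ | $1$ | $\varepsilon^{-1}$ | $\ge\varepsilon^{-3}$ |
|---|---|---|---|---|
| Passes | $\varepsilon^{-2/3}$ | $\varepsilon^{-1}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-2}$ |

Thus any fixed positive finite $\rho$ changes the exponent from $2/3$ to $1$, although the envelope and the solution set remain convex.

### 5.2. *The origin of the cube root*

In the lower bound, the Lipschitz constant imposes $S^3K\lesssim\kappa^2$ and weak convexity imposes $K^2\lesssim1+\sigma$. Maximizing the chain length $KS$ under these constraints gives $T$.

In the upper bound, $K$ reappears as the number of accelerated steps, each of which costs about $(\kappa^2/K)^{1/3}$ passes. Computing every gradient to accuracy $\varepsilon$ would cost about $\kappa^{2/3}(1+\sigma)^{1/2}$ passes in all. The estimator in Lemma 4 keeps only the bias at that level, which lowers the exponent to $1/3$.

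### 5.3. *Maxima and averages*

Suppose that the average of regular $M$-Lipschitz functionals is convex. A generalized gradient of a random term is then an unbiased estimate of a subgradient of the average. So the average can be minimized to within $\varepsilon$ on a ball of radius $R$ with $O(\kappa^2)$ evaluations, whether or not the terms are convex. For maxima of many terms, by contrast, dropping convexity of the terms multiplies the cost by a factor of order $\kappa^{4/3}$.

### 5.4. *Scope of the results*

Theorem 1 concerns high dimension and functionals known only through evaluations. It does not bound the cost of the explicit emplacement problems in [6]. The methods of Section 4 are randomized and use a bound on $\rho$; for $\sigma<\kappa^4$ we do not determine the best deterministic cost. When both $m<\kappa^7$ and $\sigma<\kappa^4$, our upper and lower bounds may differ by a power of $\log\kappa$.
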